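\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\scp}[2]{\left\langle{#1},{#2}\right\rangle}
\DeclarePairedDelimiter{\abs}{\vert}{\vert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the adjoint-free stochastic calculation of operator norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresch, Lorenz, Schneppe and Winkler compute the norm of a linear map $A$ from forward evaluations alone, by exact line search along random tangent directions of the unit sphere. We give a short proof of their theorem that the computed values converge to $\norm{A}$ almost surely, and that the iterates converge if the largest singular value is simple. The plane searched in each step contains the Gaussian sample from which the tangent direction was made. Hence the limit of the computed values bounds $\norm{Ay}/\norm{y}$ for every sample $y$, and the samples are dense. The proof needs no convergence to critical points and no estimate for spherical caps.
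\end{abstract}

\section{Introduction}

This note concerns the random search method of~\cite{BLSW} for the operator norm of a linear map $A\colon\RR^d\to\RR^m$ that can be applied to vectors, but whose adjoint is not at hand. The method keeps a unit vector $v^k$, draws a random direction orthogonal to it, and moves to the best unit vector in the plane spanned by the two. The main theorem of~\cite{BLSW} states that $\norm{Av^k}\to\norm{A}$ almost surely, and that $v^k$ converges almost surely to a leading right singular vector if the largest singular value is simple. We prove both statements from the definition of the method.

\subsection{Motivation}

Stepsize rules in optimization often involve $\norm{A}$. In applications such as computed tomography, the available backprojection is not the exact adjoint of $A$, so the power iteration may return a wrong value~\cite[Section~1.1]{BLSW}. The convergence theorem guarantees that the adjoint-free method returns the right one in the limit.

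Since the Rayleigh quotient has saddle points, it is natural to show first that the method approaches critical points and then that it escapes the wrong ones. Both steps can be skipped, because the method is, along each run, at least as good as blind sampling.

\subsection{Related work}

The proof in~\cite[Section~2.2]{BLSW} shows that the directional derivatives tend to zero, computes their conditional second moments, and extracts a subsequence of iterates that approaches a singular space. A geometric lemma on spherical caps then bounds from below, uniformly in the current iterate, the probability of passing the second largest singular value. The extension to generalized Rayleigh quotients by Bresch, Melnyk, Schoen and Steidl~\cite[Section~5]{BMSS} also goes through a subsequence that approaches an eigenspace.

Bresch and Melnyk~\cite{BM} prove a linear rate in expectation for a simple largest singular value. Their Proposition~2.5 bounds the time needed to enter a neighborhood of the maximizers. It conditions on the iterate, projects the leading singular vector onto the search plane, and measures two caps in the tangent sphere. As the neighborhood can be arbitrarily small, this also yields convergence of the values, and it is the shortest earlier argument for tangent sampling that we know.

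The principle we use is classical: a monotone method that does at least as well as each of its independent global samples converges to the optimal value. It goes back to pure random search, see Brooks~\cite{Brooks}, and underlies the global convergence theorem of Solis and Wets~\cite{SW}. Closest to our point of view is the method of Bresch~\cite{Bresch} for quotients $\norm{Av}/\norm{Bv}$, which samples directions from the whole sphere in place of the tangent sphere. Convergence of its values, and of the distance to the leading eigenspace, is proved in~\cite[Section~3.3]{Bresch}. For that method the comparison with the sample is immediate from the definition of a step. We have not compared our argument with the proof given there, and claim no priority in that setting. Our observation is that the tangent method of~\cite{BLSW} admits the same comparison without any modification: given the same iterate and Gaussian sample, it searches the same plane as the method of~\cite{Bresch} with $B=I_d$.

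\subsection{Contribution}

\begin{itemize}
\item We derive $\norm{Av^k}\to\norm{A}$ from one pathwise inequality and the density of the samples (Theorem~\ref{thm:main}). This replaces the analysis of critical points, the conditional laws on tangent spheres and the cap estimates.
\item We reprove the two facts that make the method well defined. Optimality of the stepsize is a completed square (Lemma~\ref{lem:step}). Breakdown is excluded, for all multiplicities at once, because a Gaussian vector misses proper linear subspaces (Lemma~\ref{lem:idle}).
\end{itemize}
None of the cited results is used in the proofs.

\subsection{Notation}

Norms and inner products are Euclidean. We assume $d\geq2$, since for $d=1$ every unit vector attains $\norm{A}$. The numbers $\norm{A}=\sigma_1\geq\dots\geq\sigma_d\geq0$ are the square roots of the eigenvalues of $A^*A$, and $E_\sigma\coloneqq\ker(A^*A-\sigma^2I_d)$ is the right singular space for the singular value $\sigma$.

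\section{The method and its convergence}

Let $\hat v,y^0,y^1,\dots$ be independent with law $\cN(0,I_d)$, and let $v^0=\hat v/\norm{\hat v}$. Step $k=0,1,2,\dots$ of~\cite[Algorithm~1]{BLSW} reads as follows.
\begin{enumerate}
\item Form the tangent direction
\[
x^k=\frac{y^k-\scp{y^k}{v^k}v^k}{\norm{y^k-\scp{y^k}{v^k}v^k}}.
\]
\item With $a_k=\scp{Av^k}{Ax^k}$ and $b_k=\norm{Ax^k}^2-\norm{Av^k}^2$, set
\[
\tau_k=\sign(a_k)\left(\frac{b_k}{2\abs{a_k}}+\sqrt{\frac{b_k^2}{4a_k^2}+1}\right).
\]
\item Move to
\[
v^{k+1}=\frac{v^k+\tau_kx^k}{\sqrt{1+\tau_k^2}}.
\]
\end{enumerate}
These formulas are undefined if $y^k\in\RR v^k$ or $a_k=0$. In that case we call step $k$ \emph{idle} and put $v^{k+1}=v^k$. Lemma~\ref{lem:idle} shows that, almost surely, this convention only takes effect after an exact maximizer has been found.

\subsection{Details of a step}

The first lemma says that a step is optimal in its plane. This fact and the ascent formula are known from~\cite{BLSW}. What matters here is that the plane contains $y^k$, whose law, unlike that of $x^k$, does not depend on the iterate.

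\begin{lemma}\label{lem:step}
If step $k$ is not idle, then $\norm{Av^{k+1}}>\norm{Av^k}$ and
\begin{equation}\label{eq:key}
\norm{Ay^k}\leq\norm{Av^{k+1}}\,\norm{y^k}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$. The stepsize $\tau$ is nonzero, has the sign of $a$, and solves $a\tau^2-b\tau-a=0$. Thus $b=a\tau-a/\tau$. Since $v$ and $x$ are orthonormal, every $w=sv+tx$ with $s,t\in\RR$ satisfies
\begin{align*}
\norm{Aw}^2&=\norm{Av}^2\norm{w}^2+2ast+bt^2\\
&=\bigl(\norm{Av}^2+a\tau\bigr)\norm{w}^2-\frac{a}{\tau}\,(t-\tau s)^2.
\end{align*}
For the unit vector $w=v^{k+1}$ we have $t=\tau s$, so $\norm{Av^{k+1}}^2=\norm{Av}^2+a\tau>\norm{Av}^2$. As $a/\tau>0$, the choice $w=y\in\Span\{v,x\}$ now gives~\eqref{eq:key}.
\end{proof}

The second lemma rules out a premature breakdown. It corresponds to the null set arguments in~\cite[Section~2.1]{BLSW} and~\cite[Section~4]{BMSS}.

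\begin{lemma}\label{lem:idle}
Almost surely, either no step is idle, or $\dim E_{\sigma_1}\geq d-1$ and the iterates are constant and lie in $E_{\sigma_1}$ from the first idle step on.
\end{lemma}

\begin{proof}
The residual $r^k\coloneqq A^*Av^k-\norm{Av^k}^2v^k$ is orthogonal to $v^k$. If $y^k\notin\RR v^k$, then $a_k=\scp{r^k}{x^k}$ is a positive multiple of $\scp{r^k}{y^k}$. Hence step $k$ is idle exactly if $\scp{r^k}{y^k}=0$.

A proper subspace of $\RR^d$ has Gaussian measure zero, and $y^k$ is independent of $v^k$. By Fubini's theorem, the following therefore holds almost surely for all $k$ and all singular values $\sigma$:
\begin{enumerate}
\item[(a)] $\scp{r^k}{y^k}\neq0$ if $r^k\neq0$;
\item[(b)] $v^0\notin E_\sigma$ if $\dim E_\sigma\leq d-1$;
\item[(c)] $y^k\notin E_\sigma+\RR v^k$ if $\dim E_\sigma\leq d-2$.
\end{enumerate}
Suppose that $k$ is the first idle step. By (a) we have $r^k=0$, so $v^k\in E_\sigma$ with $\sigma=\norm{Av^k}$, and all later steps are idle too. If $k=0$, then (b) gives $E_\sigma=\RR^d$ and we are done. If $k\geq1$, then $\tau_{k-1}\neq0$ implies
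\[
y^{k-1}\in\Span\{v^k,v^{k-1}\}\subseteq E_\sigma+\RR v^{k-1}.
\]
By (c), $\dim E_\sigma\geq d-1$, and so $\sigma\in\{\sigma_1,\sigma_d\}$. Lemma~\ref{lem:step} gives $\sigma>\norm{Av^{k-1}}\geq\sigma_d$, hence $\sigma=\sigma_1$.
\end{proof}

In particular, under the standing assumption of~\cite{BLSW} that no singular value has multiplicity $d-1$ or $d$, almost surely no step is idle. We do not need that assumption.

\subsection{Almost sure convergence}

We can now prove the main theorem of~\cite{BLSW}.

\begin{theorem}\label{thm:main}
For every linear map $A\colon\RR^d\to\RR^m$, almost surely
\[
\norm{Av^k}\to\norm{A}\qquad\text{and}\qquad\dist(v^k,E_{\sigma_1})\to0.
\]
If $E_{\sigma_1}$ is spanned by a unit vector $v_1$, then almost surely $(v^k)$ converges to $v_1$ or to $-v_1$.
\end{theorem}

\begin{proof}
Almost surely the set $\{y^0,y^1,\dots\}$ is dense in $\RR^d$. Indeed, each of the countably many balls with rational center and radius has Gaussian measure $p>0$, and is missed by all samples with probability $\lim_n(1-p)^n=0$. Fix an outcome for which the samples are dense and the conclusion of Lemma~\ref{lem:idle} holds. If some step is idle, that lemma gives all assertions. So assume that no step is idle.

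By Lemma~\ref{lem:step}, $\norm{Av^k}$ increases to a limit $L\leq\norm{A}$, and
\[
\norm{Ay^k}\leq L\norm{y^k}\qquad\text{for all }k.
\]
By density, $\norm{Ay}\leq L\norm{y}$ for all $y\in\RR^d$. Hence $L=\norm{A}$.

We turn to the iterates. As the values increase strictly, $\ell\coloneqq\dim E_{\sigma_1}<d$. Let $w^k$ be the component of $v^k$ orthogonal to $E_{\sigma_1}$. Then
\[
\norm{Av^k}^2\leq\sigma_1^2-(\sigma_1^2-\sigma_{\ell+1}^2)\norm{w^k}^2,
\]
and therefore $\dist(v^k,E_{\sigma_1})=\norm{w^k}\to0$.

If $\ell=1$, write $v^k=c_kv_1+w^k$, so that $\abs{c_k}\to1$. As in~\cite{BLSW}, we use that consecutive iterates form an acute angle:
\[
c_kc_{k+1}+\scp{w^k}{w^{k+1}}=\scp{v^k}{v^{k+1}}=(1+\tau_k^2)^{-1/2}>0.
\]
Since $\abs{c_kc_{k+1}}\to1$ and $\scp{w^k}{w^{k+1}}\to0$, this forces $c_kc_{k+1}>0$ for all large $k$. Thus the sign of $c_k$ is eventually constant, and $v^k\to v_1$ or $v^k\to-v_1$.
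\end{proof}

\begin{remark}[A tail bound]\label{rem:tail}
The two lemmas show that, almost surely,
\[
\norm{Av^k}\geq\max_{0\leq j<k}\frac{\norm{Ay^j}}{\norm{y^j}}\qquad\text{for all }k\geq1.
\]
For $0\leq c<\norm{A}$ the set $\{y:\norm{Ay}>c\norm{y}\}$ is open and nonempty, so it has Gaussian measure $p_c>0$. Independence of the samples gives $\PP(\norm{Av^k}\leq c)\leq(1-p_c)^k$.
\end{remark}

\begin{remark}[Other distributions and starting points]
Rotational invariance was never used. The proofs apply verbatim if the independent samples $y^k$ have a common, everywhere positive density. The starting point may also be any fixed unit vector that is not a right singular vector, since (b) then holds.
\end{remark}

\section{Conclusion and outlook}

Projecting a sample onto the tangent space does not remove it from the search plane. The method of~\cite{BLSW} therefore dominates pure random search, and its almost sure convergence follows.

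The comparison ignores everything that the line search gains over the sample, so Remark~\ref{rem:tail} is no substitute for the linear rate in~\cite{BM}. It also relies on the projection being taken along $v^k$. The generalized method of~\cite{BMSS} projects along $Bv^k$ for a positive definite matrix $B$. Its search plane need not contain the sample, and the argument would have to be adapted there.

\begin{thebibliography}{9}

\bibitem{Bresch}
J.~Bresch.
\newblock Generalization of zeroth-order method for quotients of quadratic functions.
\newblock arXiv:2604.26913, 2026.

\bibitem{BLSW}
J.~Bresch, D.~A. Lorenz, F.~Schneppe, and M.~Winkler.
\newblock Matrix-free stochastic calculation of operator norms without using adjoints.
\newblock arXiv:2410.08297, 2024.

\bibitem{BM}
J.~Bresch and O.~Melnyk.
\newblock Stochastic Rayleigh--Ritz ascent: Global linear convergence under a spectral gap.
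\newblock arXiv:2610.42071, 2026.

\bibitem{BMSS}
J.~Bresch, O.~Melnyk, M.~Schoen, and G.~Steidl.
\newblock Stochastic zeroth-order method for computing generalized Rayleigh quotients.
\newblock arXiv:2512.05520, 2025.

\bibitem{Brooks}
S.~H. Brooks.
\newblock A discussion of random methods for seeking maxima.
\newblock \emph{Operations Research}, 6(2):244--251, 1958.

\bibitem{SW}
F.~J. Solis and R.~J.-B. Wets.
\newblock Minimization by random search techniques.
\newblock \emph{Mathematics of Operations Research}, 6(1):19--30, 1981.

\end{thebibliography}

\end{document}
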